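# Which Sampling Designs Keep the Full Rate in Continuous Time Density Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Castellana–Leadbetter condition, the marginal density of a stationary process observed on $[0,T]$ can be estimated with mean integrated square error $1/T$. Leblanc showed that $T^{1+1/(2s)}$ uniform random instants suffice for a density of smoothness $s$, but treated the regular design under an additional monotonicity assumption. We determine what happens without it. For an arbitrary design we give a necessary and sufficient condition for uniform consistency and, for mixing processes, one for the wavelet estimator to keep the rate $1/T$. No deterministic design keeps this rate, whatever its size and the estimator. A renewal design keeps it exactly when its step satisfies Cramér's condition. If the paths have the quadratic regularity of Brownian motion, the regular design needs the square of Leblanc's sample size, while an explicit irregular deterministic design needs only her sample size.

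## 1 Introduction

Let $(X_t)$ be a real strictly stationary process with marginal density $f$. Write $f_u$ for the density of $(X_0,X_u)$ and $g_u=f_u-f\otimes f$. Castellana and Leadbetter [CL] found that if $\|g_u\|_\infty$ is integrable, then $f$ can be estimated from $(X_t,0\le t\le T)$ with quadratic error $1/T$, the "full rate".

Leblanc [Le] asked how many observations $X_{t_1},\dots,X_{t_n}$ are needed to keep this rate. With a scale function $\varphi$ and a resolution $D=2^j$, her estimator is

$$\hat f_D(x)=\sum_k\hat\alpha_k\,\varphi(Dx-k),\qquad \hat\alpha_k=\int\phi_k(X_t)\,\mu(dt),\qquad \phi_k(x)=D\varphi(Dx-k),\tag{1}$$

where $\mu=\sum_i w_i\delta_{t_i}$ and $w_i=1/n$. She shows that $n=T^{1+1/(2s)}$ is enough for two designs, under different hypotheses:

- **uniform random design**: $g_u$ is integrable in $u$ (condition **C1**);
- **regular design**: $g_u$ has a *decreasing* integrable majorant (condition **C2**).

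We ask which designs work under **C1**. The obstacle is aliasing. Condition **C1** is an integral over all lags, whereas a design may use only a very thin set of lags.

We give criteria valid for every design, and we find the order of the minimal sample size when all estimators are allowed. In the table, "regularity $H$" means $\mathbb E|X_u-X_0|^2\le Lu^{2H}$ with $0<H\le1/2$, and $\infty$ means that no sample size is enough.

| Assumed besides **C1** | Regular | Best deterministic | Best random |
|---|---|---|---|
| nothing, or geometric mixing | $\infty$ | $\infty$ | $T^{1+\frac1{2s}}$ |
| regularity $H$ | $T^{1+\frac{s+1}{2sH}}$ | $T^{1+\frac1{2s}}$ | $T^{1+\frac1{2s}}$ |
| regularity $H$ and mixing, $s\ge1$ | $T^{1+\frac{3}{4sH}}$ | $T^{1+\frac1{2s}}$ | $T^{1+\frac1{2s}}$ |

For $s=2$ and $H=1/2$ the regular design needs $T^{5/2}$ observations, or $T^{7/4}$ under mixing. An irregular deterministic design needs $T^{5/4}$. Leblanc suggested that irregular deterministic designs bring no gain for diffusions. This does not extend to processes that share the integrability, mixing and quadratic regularity of diffusions.

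Later work on the regular design [Bo], [BP], [CM] also uses hypotheses that control $g_u$ along the grid. Amorino and Gloter [AG] introduce a discrete form of the condition of [CL] and verify it for scalar diffusions, for which they obtain the pointwise minimax rate $1/T+n^{-2s/(2s+1)}$. The Riemann sum bound of [AC] rules out aliasing for Markov processes with normal generator. Random designs with a fixed mean step are studied in [Ma] and [Lj]. We know of no earlier necessary and sufficient condition on the design.

Several of our tools are borrowed. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [SS], in spectral estimation. Our deterministic design is a Bose–Chowla set [BC], analysed with Katz's estimate [Kz]; Andersson [An] used that estimate in the same way for Turán's power sum problem. The lower bounds use Matheron's dead leaves model (see [BGR]) and Assouad's method.

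Sections 2 and 3 contain the assumptions and the examples. The results are stated in Section 4, proved in Section 5 and discussed in Section 6. The Appendix lists the facts we quote.

## 2 Assumptions

All processes are measurable and strictly stationary. We estimate $f$ on $I=[1/4,3/4]$, and $\|\cdot\|$ is the norm of $L_2(I)$. Other intervals reduce to this one by an affine map. Fix $s>0$, $0<H\le1/2$ and a constant $L$, large enough in terms of $s$ and $H$.

**S**: On $]0,1[$ we have $f\le L$, and the $B^s_{2,\infty}$ norm of $f$ is at most $L$.

**C1**: $f_u$ exists for every $u>0$, and $\int_0^\infty|g_u(x,y)|\,du\le L$ on $[0,1]^2$.

**M**: The maximal correlation between $(X_t,t\le0)$ and $(X_t,t\ge u)$ is at most $Le^{-u/L}$.

**R**: $\mathbb E|X_u-X_0|^2\le Lu^{2H}$ for $0<u\le1$.

Our $s$ plays the role of the index $s'$ of [Le], by the Besov embedding. Let $\mathcal C$ be the class defined by **S** and **C1**. Adding **M** gives $\mathcal M$, adding **R** gives $\mathcal C_H$, and adding both gives $\mathcal M_H$. All processes in our lower bounds satisfy the stronger condition $\int_0^\infty\|g_u\|_\infty du\le L$ of [CL].

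A *design* $\tau$ is a random vector $0\le t_1<\dots<t_n$, independent of $X$, with $\mathbb Et_n\le T$, where $T\ge1$. Its minimax risk over a class $\mathcal P$ is

$$R(\tau,\mathcal P)=\inf_{\hat f}\sup_{X\in\mathcal P}\mathbb E\|\hat f-f\|^2,$$

where $\hat f$ may depend on both the instants and the observations.

The function $\varphi$ is orthonormal, compactly supported and of regularity greater than $\max(s,1)$. The sum in (1) runs over the $O(D)$ indices for which the support interval $I_k$ of $\phi_k$ meets $I$. Let $J_k$ be the $1/D$-neighbourhood of $I_k$. Throughout, $D$ is a power of two, at least a large constant $D_0$, so that $J_k\subset[1/8,7/8]$. We write $D\approx x$ for the least such $D\ge x$. The intervals $[k/D,(k+1)/D[$ are called *cells*. Finally, $\hat\mu(\lambda)=\int e^{i\lambda t}\mu(dt)$ and $|S|$ is Lebesgue measure.

## 3 Examples

### 3.1 Designs

Put $\delta=T/n$. The *regular design* is $t_i=i\delta$. A *renewal design* is $t_i=\delta(\theta_1+\dots+\theta_i)$, where the $\theta_i>0$ are i.i.d. with a fixed law $\nu$ of mean one and finite variance. *Cramér's condition* is $\limsup_{\lambda\to\infty}|\hat\nu(\lambda)|<1$.

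Call a design *resonant* if, for some sequence $\eta_l\downarrow0$,

$$\max_i\ \operatorname{dist}\big((t_i-t_1)/\eta_l,\ \mathbb Z\big)\to0\quad\text{in probability.}$$

By Dirichlet's theorem on simultaneous approximation, every deterministic design is resonant. So is every design with countably many possible values.

A renewal design that violates Cramér's condition is also resonant. Indeed, choose $\lambda_l$ with $\lambda_{l+1}-\lambda_l\uparrow\infty$ such that $\hat\nu(\lambda_l)$ tends to a point $z$ of the unit circle. Then $e^{i\lambda_l\theta_1}\to z$ in $L_2$, and we can take $\eta_l=2\pi\delta/(\lambda_{l+1}-\lambda_l)$.

To define the *Bose–Chowla design*, let $n$ be prime, $h=\lceil1/H\rceil$ and $N=n^h-1$. Let $\xi$ generate the multiplicative group of the field $\mathbb F_{n^h}$. The design consists of the $n$ instants

$$\{Td/N:\ 1\le d\le N,\ \xi^d-\xi\in\mathbb F_n\}.\tag{2}$$

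### 3.2 Processes

**Folding.** Put $\langle x\rangle=\operatorname{dist}(x,2\mathbb Z)$. Let $\Theta$ be uniform on $[0,2]$, and let $G$ be an independent centred Gaussian process with stationary increments. Then $\langle\Theta+G_t\rangle$ is stationary and uniform on $[0,1]$. If $G_u-G_0$ has variance $v>0$, then

$$g_u(x,y)=2\sum_{k\ge1}e^{-\pi^2k^2v/2}\cos\pi kx\,\cos\pi ky .$$

This is bounded by $b(v)=2\sum_{k\ge1}e^{-\pi^2k^2v/2}$, and $b(v)\le v^{-1/2}$, $\int_0^\infty b=2/3$. When $G$ is Brownian motion we obtain reflected Brownian motion, denoted by $B$. Its maximal correlation at lag $u$ is $e^{-\pi^2u/2}$.

**Splicing.** Cut the time axis at the points of a Poisson process of rate at least one. On each piece run an independent copy of a given stationary process. The result is stationary, with maximal correlation at most $e^{-u}$. Indeed, whether or not there is a cut in $]0,u[$, the past and the future keep their laws, and they are independent if there is one. The rate is one unless stated otherwise.

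**Labelled partitions.** Take a stationary random partition of the time axis into countably many classes. Let $\gamma(u)$ be the probability that $0$ and $u$ are in the same class. Give the classes independent uniform labels in $\{0,\dots,D-1\}$, and let $\kappa_t$ be the label of $t$. With $B$ independent of $\kappa$, set

$$U_t=(\kappa_t+B_{Dt})/D.\tag{3}$$

Then $U_t$ is uniform. The density of $(U_0,U_u)$ is $1-\gamma(u)+D\gamma(u)1_{\{\text{same cell}\}}$ times a factor within $b(Du)$ of one. Hence

$$\int_0^\infty\|g_u\|_\infty du\le D\int_0^\infty\gamma(u)\,du+2/3.\tag{4}$$

## 4 Main Results

The constants $c$, $C$ and those implied by $\asymp$ do not depend on $n$, $T$ or $D$. They depend on the design only through $\nu$ and $E$ in Theorem 3.

Let $\Omega$ be the set of even probability densities on $\mathbb R$ bounded by one. Define

$$\mathcal A(\tau)=\inf_w\ \sup_{\omega\in\Omega}\int\omega(\lambda)\,\mathbb E|\hat\mu(\lambda)|^2d\lambda\ \le1,$$

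where the infimum is over real weights $w_i(\tau)$ with sum one.

**Theorem 1** *For every design,*

$$c\,\mathcal A(\tau)^3\le R(\tau,\mathcal C)\le C\,\mathcal A(\tau)^{2s/(2s+1)}.$$

*Thus a sequence of designs admits an estimator that is uniformly consistent over $\mathcal C$ if and only if $\mathcal A(\tau)\to0$.*

For mixing processes, the risk of (1) depends on how much of the design can fall in the translates of one small set. With $w_i=1/n$ and $S$ Borel, put

$$Q(S)=\mathbb E\int_{\mathbb R}\mu(S+v)^2dv,\qquad \mathcal E(D)=D^2\sup\{Q(S):\ S\subset[0,1],\ |S|\le1/D\}.$$

**Theorem 2** *For every design and every $D$,*

$$\sup_{X\in\mathcal M}\mathbb E\|\hat f_D-f\|^2\asymp D^{-2s}+\mathcal E(D).$$

*Thus the estimator with $D\approx T^{1/(2s)}$ keeps the full rate over $\mathcal M$ if and only if $\mathcal E(D)=O(1/T)$.*

**Theorem 3**

*(i) Every resonant design, of any size, satisfies $R(\tau,\mathcal C)\ge c$ and $R(\tau,\mathcal M)\ge cT^{-2s/(2s+1)}$.*

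*(ii) A renewal design satisfying Cramér's condition has $R(\tau,\mathcal C)\asymp R(\tau,\mathcal M)\asymp1/T+n^{-2s/(2s+1)}$.*

*(iii) Let $E\subset[0,1]$ and $0<d<1$. If $E$ can be covered by $O(r^{-d})$ intervals of length $r$ for every $r\le1$, then every design contained in $E+\mathbb N$ has $R(\tau,\mathcal M)\ge cT^{-2s/(2s+1-d)}$. If $E$ carries a probability $\nu$ with $|\hat\nu(\lambda)|^2=O(|\lambda|^{-d})$, then some such design has $R(\tau,\mathcal M)\le CT^{-2s/(2s+1-d)}$.*

Under **R**, deterministic designs can reach the full rate.

**Theorem 4** *For the regular design with $\delta\le1$:*

*(i) $R(\tau,\mathcal C_H)\asymp 1/T+n^{-2sH/(2sH+s+1)}$;*

*(ii) if $s\ge1$, then $R(\tau,\mathcal M_H)\asymp 1/T+\big(\delta^{2H/3}/T\big)^{2s/(2s+1)}$.*

**Theorem 5** *The design (2) satisfies*

$$R(\tau,\mathcal C_H)\le C\big(1/T+n^{-2s/(2s+1)}\big).$$

*Every design of size $n$ satisfies $R(\tau,\mathcal M_H)\ge c\big(1/T+n^{-2s/(2s+1)}\big)$.*

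**Remark:** The regular design of step one has $\mathcal E(D)=D/T$, so it already attains the mixing bound of Theorem 3(i). Over $\mathcal M$, further deterministic observations therefore do not improve the rate. By Theorem 3(iii) and (A5), every exponent between $2s/(2s+1)$ and $1$ is the best attainable one for some set $E$.

For $H=1/2$, the design (2) keeps $n$ points of a grid of $n^2-1$ points. By Theorems 4(i) and 5 it has the same minimax risk over $\mathcal C_H$ as the whole grid, up to a constant.

## 5 Proofs

The theorems rest on two propositions, which are proved at the end of this section.

**Proposition 1**

*(a) Suppose that $X\in\mathcal C$ and $|\phi|\le CD1_{J_k}$. There is an even function $\omega$ with $0\le\omega\le C$ and $\int\omega\le CD$ such that, for every finite real measure $\mu$,*

$$\operatorname{Var}\int\phi(X_t)\,\mu(dt)=\int\omega|\hat\mu|^2.$$

*(b) Take a deterministic design with weights $w_i\ge0$ of sum $\bar w\le2$. For $0<\epsilon\le1$, let $\mu_\epsilon$ be the convolution of $\mu$ with the uniform law on $[0,\epsilon]$. Suppose that $|\hat\mu_\epsilon(\lambda)|^2\le q+W(\lambda)$ with $q,W\ge0$. Then the estimator (1), with each $\hat\alpha_k$ clipped at $\pm L\|\varphi\|_1$, has risk over $\mathcal C_H$ at most*

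$$C\Big(D^{-2s}+D^2\epsilon^{2H}+qD+\int W+(\bar w-1)^2\Big).$$

For the lower bounds we use a *carrier*. This is a stationary process $(U_t,\chi_t)$ in $[0,1]\times\{0,1\}$ with the following properties:

- its maximal correlation is at most $Ce^{-u}$;
- given the path of $\chi$, each $U_t$ is uniform and $(U_0,U_u)$ has a density $1+g_u^\chi$;
- $\int_0^\infty\mathbb E\|g^\chi_u\|_\infty du\le C$.

We take $\chi\equiv1$ unless stated otherwise.

**Proposition 2** *Take a carrier, a continuous correlation function $\rho$, and numbers $0<a\le1/2$, $0<\vartheta\le1$ such that*

$$a\vartheta\,\mathbb E\chi_0\le D^{-s},\qquad a^2\int|\rho|\le C.$$

*Let $\Sigma_k$ be the matrix $(\rho(t_i-t_{i'}))$, restricted to the instants at which $\chi=1$ and $U$ lies in cell $k$. Suppose it is invertible, and put $\mathcal I_k=\mathbf 1^\top\Sigma_k^{-1}\mathbf 1$, or $\mathcal I_k=0$ if there is no such instant. Then, for each $A>0$,*

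$$R(\tau,\mathcal C)\ge c_A\,(a\vartheta\,\mathbb E\chi_0)^2\,\min_k\mathbb P(\vartheta^2\mathcal I_k\le A).\tag{5}$$

*Condition* **M** *may be added to the class if $\rho(u)=e^{-|u|}$. Condition* **R** *may be added if, for $u\le1$,*

$$\mathbb E|U_u-U_0|^2+\mathbb P(\chi_u\ne\chi_0)+a^2D^{-2}(1-\rho(u))\le Cu^{2H}.\tag{6}$$

For the correlation $e^{-|u|/\ell}$, the Markov property gives

$$\mathcal I_k=1+\sum\tanh(\text{gap}/2\ell),\tag{7}$$

where the sum is over the gaps between consecutive retained instants. In particular, if $\ell=1$ and these instants are covered by some intervals, then $\mathcal I_k\le\sum(1+\text{length}/2)$, summed over the intervals.

For the upper bounds put $\alpha_k=\int\phi_kf$. By (A1),

$$\|\hat f_D-f\|^2\le CD^{-2s}+\frac2D\sum_k(\hat\alpha_k-\alpha_k)^2.\tag{8}$$

■ **Proof of Theorem 1:** In Proposition 1(a), $\omega/(CD)$ is dominated by an element of $\Omega$. With nearly optimal weights, (8) gives the risk $C(D^{-2s}+D\mathcal A)$. Optimizing in $D$ gives the upper bound.

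For the lower bound, consider the weights with sum one and $\sum w_i^2\le2$ almost surely. They form a convex, weakly compact subset of $L_2$. By (A4), there is $\omega\in\Omega$ such that $\int\omega\,\mathbb E|\hat\mu|^2\ge\mathcal A/2$ for all these weights. Let $r$ be the Fourier transform of $\omega$. Put

$$r_m(u)=\tfrac12\big(r(u)+e^{-m|u|}\big),\qquad \Gamma_m=(r_m(t_i-t_{i'})),\qquad v_m=\min_{\sum w_i=1}w^\top\Gamma_mw\le1.$$

As $m\to\infty$, $v_m$ tends to half the minimum of $\sum w_iw_{i'}r(t_i-t_{i'})+\sum w_i^2$. This minimum is at most $2$, so its minimizer has $\sum w_i^2\le2$. Hence $\mathbb Ev_m\ge\mathcal A/5$ for some $m\ge1$, and

$$\mathbb P(v_m\ge\mathcal A/10)\ge\mathcal A/10.$$

Take $\rho=r_m^2$. Then $\int\rho\le C$ by Plancherel's identity. The two matrices $\Gamma_m\pm v_m\mathbf 1\mathbf 1^\top$ are positive semidefinite. So is their entrywise product, which is $(\rho(t_i-t_{i'}))-v_m^2\mathbf 1\mathbf 1^\top$. Therefore $\mathcal I_k\le v_m^{-2}$. Apply (5) with $U=B$, $D=D_0$, $a=D_0^{-s}/2$, $\vartheta=\mathcal A/10$ and $A=1$. ∎

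■ **Proof of Theorem 2:** *Upper bound.* We first show that, for Borel $S\subset[0,2]$,

$$Q(S)\le C\,\mathcal E(D)\,\big(|S|^2+|S|/D\big).\tag{9}$$

The function $Q^{1/2}$ is subadditive and translation invariant, so we may assume $S\subset[0,1/2]$ and $|S|>0$. If $|S|>1/D$, cut $S$ into at most $2D|S|$ parts of measure at most $1/D$. This gives $Q(S)\le4\mathcal E(D)|S|^2$.

Otherwise let $m=\lfloor1/(D|S|)\rfloor$. Let $S^*$ be the union of $m$ translates of $S$ by independent uniform shifts in $[0,1/2]$. Two given points lie in the first translate with a probability $p\le2|S|$. Since $mp\le1$, both lie in $S^*$ with probability at least $mp/2$. Hence

$$\tfrac m2\,Q(S)\le\mathbb EQ(S^*)\le\mathcal E(D)/D^2,$$

which proves (9).

Let $\mu_\ell$ be the restriction of $\mu$ to $[\ell,\ell+1[$. Condition on the design. By **M**, the variance of a sum over these blocks is at most $C$ times the sum of their variances. Thus

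$$\frac1D\sum_k\operatorname{Var}\hat\alpha_k\le CD\sum_{k,\ell}\mathbb E\,\mu_\ell\{t:X_t\in I_k\}^2.\tag{10}$$

Put $S_k=\{t\in[0,2]:X_t\in I_k\}$. For $0\le v\le1$, stationarity shows that $\mu_\ell\{t:X_t\in I_k\}$ has the law of

$$\mu_\ell\{t:X_{t-\ell+v}\in I_k\}\le\mu(S_k+\ell-v).$$

Integrate the square over $v$, sum over $\ell$, and average over the design. The right side of (10) then has mean at most $CD\sum_k\mathbb EQ(S_k)$. By **S** and **C1**, $\mathbb E|S_k|\le C/D$ and $\mathbb E|S_k|^2\le C/D^2$. Now (8) and (9) give the upper bound.

*Lower bound.* Take $X=U$ as in (3), and let $P_j$ be the wavelet projection. Given the design, the partition and the labels, the mean of $\hat f_D$ on $I$ is

$$\sum_K\mu(K)\,P_j(D1_{\text{cell of }K}),$$

where $K$ runs over the classes. Given the design and the partition, the functions $P_j(D1_{\text{cell of }K})$ are i.i.d. with mean $1$ on $I$. Each has squared $L_2(\mathbb R)$ norm $D\|P_01_{[0,1]}\|_2^2\ge cD$ and is supported within $C/D$ of its cell. By Jensen's inequality,

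$$\mathbb E\|\hat f_D-f\|^2\ge cD\,\mathbb E\sum_K\mu(K)^2=cD\,\mathbb E\iint\gamma(t-t')\,\mu(dt)\mu(dt').\tag{11}$$

Fix $S\subset[0,1]$ with $0<|S|\le1/D$. Take a unit Poisson process of points $(v,z)$ in $\mathbb R\times\mathbb R_+$. Assign each $t$ to the point of least $z$ among those with $t\in S+v$. This is the dead leaves partition. Its label process is 1-dependent, and

$$\gamma(u)=\frac{|S\cap(S+u)|}{|S\cup(S+u)|}.$$

We have $\int\gamma\le|S|$, so $U\in\mathcal M$ by (4) and (A2). Also $\gamma(u)\ge D|S\cap(S+u)|/2$, so (11) is at least $cD^2Q(S)$. This gives the term $\mathcal E(D)$.

For the term $D^{-2s}$, let $\psi$ be the mother wavelet. Take $f=1+cD^{-s}\sum\psi(D\cdot-k)$ on $[0,1]$, summing over the translates supported in $I$, and let $F$ be its distribution function. Then $F^{-1}(B_t)$ belongs to $\mathcal M$, and $\mathbb E\hat f_D=1$ on $I$. The squared bias is of order $D^{-2s}$. ∎

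■ **Proof of Theorem 5:** *Lower bound.* Use Proposition 2 with $U=B$ and $\rho(u)=e^{-|u|}$, so that (6) holds. By (7),

$$\mathbb E\mathcal I_k\le\min(1+T/2,\ n/D).$$

The choice $D=D_0$, $a=D_0^{-s}/2$, $\vartheta=T^{-1/2}$ gives $c/T$. The choice $D\approx n^{1/(2s+1)}$, $a=1/2$, $\vartheta=D^{-s}$ gives $cn^{-2s/(2s+1)}$. In both cases Markov's inequality bounds the probability in (5) from below.

*Upper bound.* Put $\beta(x)=2\sin^2\pi x$, and give the instant $Td/N$ of (2) the weight $\beta(d/N)/n$. Let $\mu^*$ put the mass $\beta(d/N)/N$ at *every* point $Td/N$, $1\le d\le N$. It is a probability measure.

The function $\beta(x)e^{iT\lambda x}$ on $[0,1]$ has Fourier coefficients satisfying

$$|c_m|\le C(1+|T\lambda-2\pi m|)^{-2},$$

so $\sum|c_m|\le C$. Let $e_m$ be the average of $e^{2\pi imd/N}$ over the $n$ values of $d$ in (2). Then $\hat\mu(\lambda)=\sum_mc_me_m$ and $\hat\mu^*(\lambda)=\sum_{N\mid m}c_m$. If $N\nmid m$, the map $\xi^d\mapsto e^{2\pi imd/N}$ is a nontrivial multiplicative character, and (A3) gives $|e_m|\le(h-1)/\sqrt n$. Therefore

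$$\sup_\lambda|\hat\mu(\lambda)-\hat\mu^*(\lambda)|\le C/\sqrt n.$$

It follows that $(\bar w-1)^2\le C/n$ and $|\hat\mu_\epsilon|^2\le C/n+2|\hat\mu_\epsilon^*|^2$. The density of $\mu^*_\epsilon$ is at most $2/T+2/(N\epsilon)$. Plancherel's identity and Proposition 1(b) now bound the risk by

$$C\Big(D^{-2s}+D^2\epsilon^{2H}+\frac Dn+\frac1T+\frac1{N\epsilon}\Big).$$

Take $D\approx n^{1/(2s+1)}$ and $\epsilon=D^{-(s+1)/H}$. Since $h\ge1/H\ge2$, we have $N\epsilon\ge cD^{s/H}\ge cD^{2s}$. This gives the result. ∎

■ **Proof of Theorem 3:** *(i)* Fix weights with sum one. By Fatou's lemma, $\mathbb E|\hat\mu(\lambda)|^2>1/2$ on a neighbourhood of zero. By resonance, $|\hat\mu(\lambda+2\pi/\eta_l)|\to|\hat\mu(\lambda)|$ in probability. So, by Fatou's lemma again, each $\lambda$ in this neighbourhood satisfies $\mathbb E|\hat\mu(\lambda+2\pi/\eta_l)|^2>1/2$ for all large $l$. The set where $\mathbb E|\hat\mu|^2>1/2$ thus has infinite measure. Hence $\mathcal A(\tau)\ge1/2$, and Theorem 1 gives the first bound.

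For the second bound, let $\Theta$ be uniform on $[0,1]$. Partition time according to the value of $\lfloor D\{\Theta+t/\eta\}\rfloor$, where braces denote the fractional part and $\eta\le1$. Label the classes and splice the label process. The resulting partition has

$$\gamma(u)=e^{-|u|}\big(1-D\operatorname{dist}(u/\eta,\mathbb Z)\big)_+,\qquad\int_0^\infty\gamma\le2/D.$$

So (3) is a carrier.

Take $\eta=\eta_l$. With probability tending to one as $l\to\infty$, the instants in each Poisson piece all lie in one class. On this event, with $\rho(u)=e^{-|u|}$, (7) gives

$$\mathcal I_k\le\sum_{P}\Big(1+\tfrac12|P\cap[0,t_n]|\Big),\tag{12}$$

where $P$ runs over the pieces whose first sampling instant has $U$ in cell $k$. The right side has mean at most $3T/D$. Apply (5) with $D\approx T^{1/(2s+1)}$, $a=1/2$, $\vartheta=D^{-s}$ and $l$ large.

*(ii)* Take equal weights and put $z=\hat\nu(\delta\lambda)$. Summing the geometric series gives

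$$\mathbb E|\hat\mu(\lambda)|^2=\frac{1-|z|^2}{n|1-z|^2}-\frac2{n^2}\operatorname{Re}\frac{z(1-z^n)}{(1-z)^2}.$$

The finite variance gives $1-|z|^2\le C\min(1,\delta^2\lambda^2)$. The nonzero mean and Cramér's condition give $|1-z|\ge c\min(1,\delta|\lambda|)$. Thus

$$\mathbb E|\hat\mu(\lambda)|^2\le C/n+C\min\big(1,(T\lambda)^{-2}\big).$$

By Proposition 1(a) and (8), the risk is at most $C(D^{-2s}+D/n+1/T)$. Take $D\approx n^{1/(2s+1)}$. The lower bound is in Theorem 5.

*(iii)* For the lower bound, use (3) with the partition of time by a Poisson process of rate $D$. Here $\gamma(u)=e^{-D|u|}$, so we have a carrier. The design is covered by $C(t_n+1)D^d$ intervals of length $1/D$, each of which meets two pieces on average. With $\rho(u)=e^{-|u|}$, (7) gives $\mathbb E\mathcal I_k\le CTD^{d-1}$. Apply (5) with $D\approx T^{1/(2s+1-d)}$, $a=1/2$ and $\vartheta=D^{-s}$.

For the upper bound we may assume that $T$ is an integer. Draw $n$ independent instants from $T^{-1}\sum_{\ell=0}^{T-1}\nu(\cdot-\ell)$. For $S\subset[0,1]$ with $|S|\le1/D$, Plancherel's identity gives

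$$Q(S)\le\frac{|S|}n+\frac CT\int|\hat\nu|^2|\hat1_S|^2\le\frac{|S|}n+\frac CT\big(D^{1-d}|S|^2+D^{-d}|S|\big),$$

where the integral is split at $|\lambda|=D$. So $\mathcal E(D)\le D/n+CD^{1-d}/T$. Apply Theorem 2 with the same $D$ and $n\ge TD^d$. ∎

■ **Proof of Theorem 4:** *(i)* Put $D\approx n^{H/(2sH+s+1)}$ and $\epsilon=D^{-(s+1)/H}$, so that $n\epsilon\asymp D^{2s}$. The density of $\mu_\epsilon$ is at most $1/T+1/(n\epsilon)$. Proposition 1(b), with $q=0$ and $W=|\hat\mu_\epsilon|^2$, gives the upper bound.

If $\epsilon>\delta/2$, then $D^{-2s}\le C/T$ and Theorem 5 gives the lower bound. Otherwise take $U=B$, $a=D^{-s}/2$, $\vartheta=1$ and

$$\rho(u)=e^{-|u|/T}\big(1-\operatorname{dist}(u,\delta\mathbb Z)/\epsilon\big)_+.$$

This is a product of two correlation functions. We have $\int\rho\le Cn\epsilon$, so $a^2\int\rho\le C$. We also have $1-\rho(u)\le2(u/\epsilon)^{2H}$, which gives (6). On the grid, $\rho$ equals $e^{-|u|/T}$, so $\mathcal I_k\le3/2$ by (7). Now (5) gives $cD^{-2s}$, and Theorem 5 supplies the term $1/T$.

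*(ii) Upper bound.* Let $\Delta=\min(D,\delta^{-2H/3})$. Choose $O(\Delta)$ functions $0\le\beta_r\le1$ such that each $I_k$ lies in some set $\{\beta_r=1\}$. They can be taken $C\Delta$-Lipschitz, with supports in $[0,1]$ of length at most $C/\Delta$ and of bounded overlap. Then

$$\sum_k\mu_\ell\{t:X_t\in I_k\}^2\le C\sum_r\Big(\int\beta_r(X_t)\,\mu_\ell(dt)\Big)^2.$$

Moreover,

$$T\int\beta_r(X_t)\,\mu_\ell(dt)\le\int_\ell^{\ell+2}\beta_r(X_t)\,dt+\sum_{t_i\in[\ell,\ell+1[}\int_0^\delta|\beta_r(X_{t_i+v})-\beta_r(X_{t_i})|\,dv.$$

By **S** and **C1**, the mean squares of the first terms sum over $r$ to at most $C/\Delta$. For the second terms, use the Cauchy–Schwarz inequality, the bound $\sum_r|\beta_r(x)-\beta_r(y)|^2\le C\Delta^2|x-y|^2$ and **R**. Their mean squares sum to at most $C\Delta^2\delta^{2H}\le C/\Delta$.

There are at most $T+1$ blocks. So (10) is at most

$$CD/(T\Delta)\le C(1+D\delta^{2H/3})/T.$$

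Take $D\approx(T\delta^{-2H/3})^{1/(2s+1)}$ in (8).

*Lower bound.* Put $m=\lceil\delta^{-2H/3}\rceil$. By Theorem 5 it is enough to prove the bound $c(mT)^{-2s/(2s+1)}$ when $m\le T^{1/(2s)}$.

Let $Y$ be a Brownian bridge extended with period one; it has stationary increments. Let $W$ be an independent Brownian motion. For $0<\varsigma\le1$, fold their sum as in Section 3.2:

$$V_t=\langle\Theta+Y_{t/\delta}+\varsigma W_t\rangle.$$

The Gaussian increment at lag $u$ has variance $v(u)=\{u/\delta\}(1-\{u/\delta\})+\varsigma^2u$. Splice the following mixture:

- with probability $1-1/m$, take $\chi=0$ and $U=B$;
- with probability $1/m$, take $\chi=1$ and $U=(J+V)/m$, where $J$ is independent and uniform on $\{0,\dots,m-1\}$.

Conditioning on the cuts and on the types of the pieces gives

$$\mathbb E\|g_u^\chi\|_\infty\le e^{-u}\big(b(u)+1+v(u)^{-1/2}\big).$$

The integral of the right side is bounded uniformly in $\delta\le1$ and $\varsigma$. Thus $(U,\chi)$ is a carrier. Also $\mathbb P(\chi_u\ne\chi_0)\le u$ and, for $u\le1$,

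$$\mathbb E|U_u-U_0|^2\le3u+m^{-3}\min(1,u/\delta)\le4u^{2H}.$$

So (6) holds with $\rho(u)=e^{-|u|}$.

The process $Y_{t/\delta}$ is constant on the grid. Hence, with probability tending to one as $\varsigma\to0$, the sampled values of $U$ on each piece with $\chi=1$ lie in a single cell. On this event (12) holds with the sum restricted to those pieces. Its right side then has mean at most $3T/(mD)$.

Take $D\approx(mT)^{1/(2s+1)}$, $a=1/2$ and $\vartheta=mD^{-s}$. Since $D\ge m$ and $s\ge1$, we have $\vartheta\le1$. Also $\vartheta^2T/(mD)\le1$ and $a\vartheta\,\mathbb E\chi_0=D^{-s}/2$. For small $\varsigma$, (5) gives $cD^{-2s}$. ∎

■ **Proof of Proposition 1:** *(a)* The covariance function $r$ of $\phi(X_t)$ is continuous, because the process is measurable and stationary. By **C1**, $\int|r|\le2L\|\phi\|_1^2\le C$. By **S**, $r(0)\le CD$. Take for $\omega$ the spectral density of $r$.

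*(b)* Consider the random measure on pairs $(x,y)$

$$\Pi=\sum_i\frac{w_i}\epsilon\int_0^\epsilon\delta_{(X_{t_i},X_{t_i+v})}\,dv,$$

and put

$$\alpha_k'=\int\phi_k(y)\,d\Pi,\qquad y_k=D\,\Pi(y\in J_k),\qquad z_k=D^3\int|x-y|^2\big(1_{J_k}(x)+1_{J_k}(y)\big)\,d\Pi.$$

By (a), the variances of $\alpha_k'$ and $y_k$ are at most $C(qD+\int W)$. Their means satisfy $\mathbb E\alpha_k'=\bar w\alpha_k$ and $\mathbb Ey_k\le C$. By **R** and the bounded overlap of the $J_k$,

$$D^{-1}\sum_k\mathbb Ez_k\le CD^2\epsilon^{2H}.$$

On $\{y\in J_k\}$ use $|\phi_k(x)-\phi_k(y)|\le CD^2|x-y|$ and the Cauchy–Schwarz inequality. On $\{y\notin J_k\}$ the difference vanishes unless $x\in I_k$. In that case $|x-y|\ge1/D$, so the difference is at most $CD^3|x-y|^2$. Hence

$$|\hat\alpha_k-\alpha_k'|\le C(\sqrt{y_kz_k}+z_k).$$

Distinguishing whether $y_k\le\mathbb Ey_k+1$ or not, we obtain

$$\min\big(1,|\hat\alpha_k-\alpha_k'|^2\big)\le Cz_k+(y_k-\mathbb Ey_k)^2.$$

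Since $|\alpha_k|\le L\|\varphi\|_1$, the squared error of the clipped coefficient is at most

$$C\min\big(1,|\hat\alpha_k-\alpha_k'|^2\big)+2(\alpha_k'-\alpha_k)^2.$$

Insert these bounds in (8). ∎

■ **Proof of Proposition 2:** Fix a nonzero smooth function $\zeta$ supported in $]0,1[$, with $\int\zeta=0$ and $|\zeta|\le1$. Put $\zeta_k=\zeta(D\cdot-k)$ for the $D/2$ cells contained in $I$. Let the $Z^k$ be independent standard Gaussian processes with correlation $\rho$, independent of the carrier. For signs $\sigma_k$, let $F_t$ be the distribution function on $[0,1]$ with density

$$p_t=1+a\chi_t\sum_k\sin(\vartheta\sigma_k+Z_t^k)\,\zeta_k,$$

and set $X_t=F_t^{-1}(U_t)$. This process is stationary. Since $F_t$ fixes the endpoints of the cells, $X_t$ lies in the same cell as $U_t$. Its marginal density is

$$f_\sigma=\mathbb Ep_0=1+a\,e^{-1/2}\sin\vartheta\;\mathbb E\chi_0\sum_k\sigma_k\zeta_k,$$

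which satisfies **S**.

Given $\chi$ and the $Z^k$, the pair $(X_0,X_u)$ has density

$$p_0(x)\,p_u(y)\,\big(1+g^\chi_u(F_0(x),F_u(y))\big).$$

By (A2), $|\operatorname{Cov}(p_0(x),p_u(y))|\le a^2|\rho(u)|+Ce^{-u}$. Therefore

$$\|g_u\|_\infty\le3\,\mathbb E\|g^\chi_u\|_\infty+a^2|\rho(u)|+Ce^{-u},$$

and **C1** holds. If $\rho(u)=e^{-|u|}$, the $Z^k$ are Ornstein–Uhlenbeck processes, and (A2) gives **M**. Finally, let $k$ be the cell of $U_0$. Since $p_t\ge1/2$,

$$|X_u-X_0|\le2|U_u-U_0|+\frac{2a}D\big(|Z_u^k-Z_0^k|+|\chi_u-\chi_0|\big),$$

where the last term is absent if the cell is outside $I$. So (6) implies **R**.

Now take independent uniform signs. Reveal the design and the carrier. Reveal also $\vartheta\sigma_k+Z^k_{t_i}$ whenever $\chi_{t_i}=1$ and $U_{t_i}$ is in cell $k$. The sample is a function of these data.

Given the design and the carrier, the data of different cells are independent. The two laws corresponding to $\sigma_k=\pm1$ are Gaussian, at Mahalanobis distance $2\vartheta\sqrt{\mathcal I_k}$. So any guess of $\sigma_k$ is wrong with probability at least

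$$\Phi(-\sqrt A)\,\mathbb P(\vartheta^2\mathcal I_k\le A),$$

where $\Phi$ is the standard normal distribution function. An estimator $\hat f$ defines a guess by choosing the nearer of the two densities on cell $k$. A wrong guess costs at least $c(a\vartheta\,\mathbb E\chi_0)^2/D$. Summing over the $D/2$ cells gives (5). ∎

## 6 Comments

- **A single counterexample.** Theorem 2 of [Le] concerns one process at a time. In that form too, **C2** cannot be replaced by **C1**, even under mixing. Choose $T_l$ such that $D_l\approx T_l^{1/(2s)}$ is at least $4^l$, and take any deterministic designs. On each Poisson piece choose an index $l\ge1$ with probability $2^{-l}$. Run there an independent copy of (3), with the periodic partition of Theorem 3(i) tuned to $D_l$ and to the $l$-th design. All components are uniform, so $g_u$ and the variance of (1) are the corresponding mixtures. The process is therefore in $\mathcal M$. By (11) its risk at $T_l$ is at least $c2^{-l}D_l/T_l\ge c2^l/T_l$.

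- **What is not proved.** Theorem 2 concerns the estimator (1), whereas the other lower bounds hold for all estimators. We do not know whether optimizing the weights in $\mathcal E(D)$ gives the minimax risk of every design. The case $H>1/2$, and Theorem 4(ii) for $s<1$, are not treated.

## 7 Appendix: quoted results

**(A1)** Under **S**, the wavelet projection at resolution $D=2^j$ satisfies $\|P_jf-f\|\le CD^{-s}$. If $\zeta$ is compactly supported and of regularity greater than $s$, a sum $\sum\pm\zeta(D\cdot-k)$ supported in $[0,1]$ has $B^s_{2,\infty}$ norm $O(D^s)$. See [HKPT].

**(A2)** For independent pairs $(\xi_k,\xi'_k)$ of random elements, the maximal correlation between $(\xi_k)_k$ and $(\xi'_k)_k$ is the supremum of those of the pairs (Csáki–Fischer). For a bivariate Gaussian vector it is the absolute value of the correlation (Gebelein). For a Markov process, the maximal correlation between past and future is that between $X_0$ and $X_u$. See [Br].

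**(A3)** If $\mathbb F_{n^h}=\mathbb F_n(\xi)$, $h\ge2$, and $\Psi$ is a nontrivial multiplicative character of $\mathbb F_{n^h}$, then $|\sum_{x\in\mathbb F_n}\Psi(\xi+x)|\le(h-1)\sqrt n$. See [Kz].

**(A4)** Let a real function be convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second commute. See [Fa].

**(A5)** For $0<d<1$, the Brownian image of a self-similar Cantor set of dimension $d/2$ almost surely has box dimension $d$ and carries a probability $\nu$ with $|\hat\nu(\lambda)|^2=O(|\lambda|^{-d'})$ for every $d'<d$. See [Kh], Chapter 17.

## References

[AC] Altmeyer, R., Chorowski, J., Estimation error for occupation time functionals of stationary Markov processes, arXiv:1610.05225.

[AG] Amorino, C., Gloter, A., Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime, arXiv:2208.03253.

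[An] Andersson, J., On some power sum problems of Montgomery and Turán, Int. Math. Res. Not. (2008).

[BP] Blanke, D., Pumo, B., Optimal sampling for density estimation in continuous time, J. Time Ser. Anal. 24 (2003), 1-23.

[BGR] Bordenave, C., Gousseau, Y., Roueff, F., The dead leaves model: a general tessellation modeling occlusion, Adv. Appl. Probab. 38 (2006), 31-46.

[BC] Bose, R.C., Chowla, S., Theorems in the additive theory of numbers, Comment. Math. Helv. 37 (1962), 141-147.

[Bo] Bosq, D., Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997), 982-1000.

[Br] Bradley, R.C., Introduction to Strong Mixing Conditions, Vol. 1, Kendrick Press (2007).

[CL] Castellana, J.V., Leadbetter, M.R., On smoothed probability density estimation for stationary processes, Stoch. Proc. Appl. 21 (1986), 179-193.

[CM] Comte, F., Merlevède, F., Super optimal rates for nonparametric density estimation via projection estimators, Stoch. Proc. Appl. 115 (2005), 797-826.

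[Fa] Fan, K., Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42-47.

[HKPT] Härdle, W., Kerkyacharian, G., Picard, D., Tsybakov, A., Wavelets, Approximation, and Statistical Applications, Springer (1998).

[Kh] Kahane, J.-P., Some Random Series of Functions, 2nd ed., Cambridge University Press (1985).

[Kz] Katz, N.M., An estimate for character sums, J. Amer. Math. Soc. 2 (1989), 197-200.

[Le] Leblanc, F., Discretized wavelet density estimators for continuous time stochastic processes, in Wavelets and Statistics, Lecture Notes in Statistics 103, Springer (1995).

[Lj] Lejeune, F.-X., Piecewise linear density estimation for sampled data, arXiv:0709.4543.

[Ma] Masry, E., Probability density estimation from sampled data, IEEE Trans. Inform. Theory 29 (1983), 696-709.

[SS] Shapiro, H.S., Silverman, R.A., Alias-free sampling of random noise, J. Soc. Indust. Appl. Math. 8 (1960), 225-248.
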